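# A short proof of consistency for covariate balancing with the integral probability metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights are often chosen to minimize an integral probability metric (IPM) between the treated sample and the weighted control sample. Kong et al. (2023) proved that the resulting estimator is consistent without a parametric model for the propensity score or the outcome. We give a shorter, self-contained proof of their theorem at full strength. Under strict overlap, the sample contains a randomized experiment. The minimizing weights balance the covariates at least as well as this experiment does, and one second-moment inequality shows that the two estimates agree in the limit. The same comparison covers the average treatment effect and the parametric version of the method. For the latter, we show that an integrability condition implicit in the original proof cannot be omitted.

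## 1. Introduction

In an observational study, treated and control units usually have different covariate distributions, so their mean outcomes cannot be compared directly. Weighting methods correct this by reweighting the controls. Hainmueller (2012) and Imai and Ratkovic (2014) match finitely many moments. Other methods minimize a distance between entire distributions (Kallus, 2017, 2020; Huling and Mak, 2024).

Kong et al. (2023) study covariate balancing with a general IPM (CBIPM). Their main result, Theorem 4.2, concerns the nonparametric version (N-CBIPM), which searches over all probability weights below a cap. The estimator is consistent if the discriminators have finite bracketing numbers and their IPM controls the imbalance of the outcome regression function.

The original proof splits the estimation error into three terms. To bound one of them, it introduces the true inverse probability weights and applies a uniform law of large numbers to self-normalized weighted sums.

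In this paper, we instead compare the estimator with a second estimator whose consistency is immediate. A suitable random subset of the controls has exactly the distribution of the treated group. Together they form a randomized experiment, and its difference in means is consistent. This difference in means is itself one of the candidates over which the N-CBIPM optimizes, which forces the two estimators to be close.

Our contributions are as follows.

- We prove the main theorem of Kong et al. without inverse probability weights, a uniform law for weighted sums, or the three-term decomposition. Appendix A contains the whole proof, which rests on the strong law of large numbers and Chebyshev's inequality.
- We apply the same comparison to the average treatment effect and to the parametric CBIPM (P-CBIPM). The parametric argument does not need the estimated parameter to converge.
- We show by example that their parametric theorem needs an additional hypothesis. Their main theorem is unaffected.

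The individual ingredients are known, and Section 2.2 gives their sources.

## 2. Preliminaries

### 2.1. Notations and models

Let $X\in\mathcal X\subset\mathbb R^d$ be a covariate with law $\mathbb P$, let $T\in\{0,1\}$ be the treatment, and let $Y(0),Y(1)$ be integrable potential outcomes. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y(T)$. Write
$$\pi(X)=\Pr(T=1\mid X),\qquad p=\Pr(T=1),\qquad m_t(X)=\mathbb E(Y(t)\mid X).$$
We assume strict overlap, ignorability and bounded conditional variances. That is, for constants $\eta>0$ and $\sigma^2<\infty$,
$$\eta\le\pi\le1-\eta,\qquad T\perp\!\!\!\perp (Y(0),Y(1))\mid X,\qquad \operatorname{Var}(Y(t)\mid X)\le\sigma^2 .$$
Kong et al. also take $\mathcal X$ compact and $m_t$ bounded, which we do not need. The target is the average treatment effect for the treated,
$$\operatorname{ATT}=\mathbb E(Y(1)-Y(0)\mid T=1).$$

We use the standard representation
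$$T=\mathbb I\{U\le\pi(X)\},\tag{1}$$
where $U$ is uniform on $(0,1)$ and independent of $(X,Y(0),Y(1))$. By ignorability, (1) gives the correct joint law of $(X,T,Y(0),Y(1))$. Consistency depends only on that law, so no generality is lost. Let $\mathcal F_n$ be the $\sigma$-field generated by $(X_i,U_i)_{i\le n}$.

Let $n_t$ be the size of group $t$ and $\mathbb P_{t,n}$ its empirical covariate distribution. Let $\mathcal W^+$ be the set of probability vectors in $\mathbb R^n$ that vanish on the treated units. For $w\in\mathcal W^+$, put
$$\mathbb P^w_{0,n}=\sum_i w_i\delta_{X_i},\qquad \widehat{\operatorname{ATT}}^{w}=\frac1{n_1}\sum_{i:T_i=1}Y_i-\sum_i w_iY_i .$$
We write $\mu g=\int g\,d\mu$. The IPM of a class $\mathcal M\subset L_1(\mathbb P)$ of discriminators is
$$d_{\mathcal M}(\mu,\nu)=\sup_{m\in\mathcal M}|\mu m-\nu m|.$$

As in Kong et al., a minimizing weight vector is understood to be a measurable function of $(X_i,T_i)_{i\le n}$. Weights and averages over an empty group are set to zero. Almost surely, this convention matters for only finitely many $n$.

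### 2.2. Review of consistency proofs

**Kernel mean matching.** Yu and Szepesvári (2012) analyze capped weights when $\mathcal M$ is a ball in a reproducing kernel Hilbert space. They compare the fitted weights with the true density ratio and bound four error terms separately. We use their observation that a minimizer and a feasible competitor differ by at most twice the competitor's imbalance. Their step of approximating the regression function also appears in our Appendix C.

**Generalized optimal matching.** Kallus (2017, 2020) treats unit balls of $B$-convex Banach spaces under a moment condition. He splits the error into an imbalance and a residual term, and obtains model-free consistency for universal kernels. We take from his work the device of thinning the controls at random to produce a balanced feasible subset. This device is an instance of rejection sampling (von Neumann, 1951). The view of matching as a search for a hidden randomized experiment is emphasized by King and Nielsen (2019).

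**CBIPM.** The proof of Kong et al. (2023) is the only one we know at the generality of Theorem 4.2 below. Following Ben-Michael et al. (2021), it separates a balancing error, an observation error, and the difference between the sample ATT and the ATT. The balancing error is handled by two change-of-measure identities and two uniform laws, one of them for a ratio of weighted sums.

**Classical tools.** Lemma A.1 is the bracketing argument of Blum (1955) and DeHardt (1971). The duality step in Appendix C is the one used for characteristic kernels by Fukumizu et al. (2009). We prove both in full.

## 3. Difference of two weighted estimators

When two weighted estimators are subtracted, the treated outcomes cancel. Given $\mathcal F_n$, what remains is a sum of independent terms.

**Proposition 3.1.** *Let $w,v\in\mathcal W^+$ be $\mathcal F_n$-measurable, and put $D_n=\widehat{\operatorname{ATT}}^{w}-\widehat{\operatorname{ATT}}^{v}$. Then*
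$$\mathbb E(D_n^2\mid\mathcal F_n)\le R_n:=\big(\mathbb P^w_{0,n}m_0-\mathbb P^v_{0,n}m_0\big)^2+\sigma^2\big(\max_i w_i+\max_i v_i\big).\tag{2}$$
*Consequently, if $R_n\to0$ almost surely, then $D_n\to0$ in probability.*

## 4. Consistency of covariate balancing using the IPM

Fix $B\ge1/\eta^2$. The feasible set of the N-CBIPM is
$$\mathcal W^N(B)=\{w\in\mathcal W^+:\max_iw_i\le B/n_0\}.$$

**Assumption 1 (finite bracketing).** For each $\epsilon>0$, there are finitely many pairs of integrable functions $l_j\le u_j$ with $\mathbb P(u_j-l_j)\le\epsilon$ such that every $m\in\mathcal M$ satisfies $l_j\le m\le u_j$ for some $j$.

### 4.1. A randomized experiment inside the sample

By (1), a unit is treated when $U$ falls in the bottom part of $(0,1)$, of length $\pi(X)$. Call the unit *selected* when $U$ falls in the top part, of length $\eta\pi(X)$, and weight the selected units equally:
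$$S_i=\mathbb I\{U_i>1-\eta\pi(X_i)\},\qquad N=\sum_{i\le n}S_i,\qquad v_i=S_i/N.\tag{3}$$
Since $1-\eta\pi\ge1-\eta\ge\pi$, every selected unit is a control. Among units that are treated or selected, the odds of treatment are $1:\eta$ for every value of $X$. These units therefore form a randomized experiment, and $\widehat{\operatorname{ATT}}^{v}$ is its difference in means. The vector $v$ is used only in the proof and is never computed.

**Proposition 4.1.** *Under Assumption 1, the following hold almost surely.*

*(a) $v\in\mathcal W^N(B)$ for all large $n$.*

*(b) $\widehat{\operatorname{ATT}}^{v}\to\operatorname{ATT}$.*

*(c) $\Delta_n:=d_{\mathcal M}(\mathbb P^v_{0,n},\mathbb P_{1,n})\to0$.*

### 4.2. Nonparametric CBIPM

The N-CBIPM uses
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal W^N(B)}d_{\mathcal M}(\mathbb P^w_{0,n},\mathbb P_{1,n}).\tag{4}$$

**Assumption 2 (domination).** There are a class $\mathcal M_0$ containing $m_0$ and an increasing function $\xi:[0,\infty)\to[0,\infty)$, with $\xi(r)\to0$ as $r\downarrow0$, such that $d_{\mathcal M_0}(\mu,\nu)\le\xi(d_{\mathcal M}(\mu,\nu))$ for all probability measures $\mu,\nu$.

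**Theorem 4.2 (Kong et al., 2023, Theorem 4.2).** *Under Assumptions 1 and 2, the weights (4) satisfy*
$$\widehat{\operatorname{ATT}}^{\widehat w}\to\operatorname{ATT}\quad\text{in probability.}$$

The proof consists of substituting $\widehat w$ and the weights (3) into (2).

### 4.3. Parametric CBIPM

Let $\Theta\subset\mathbb R^k$ be compact, and let $f(x;\theta)$ be measurable in $x$ and continuous in $\theta$. The P-CBIPM minimizes the objective in (4) over the vectors $w(\theta)\in\mathcal W^+$ given by
$$w_i(\theta)\propto(1-T_i)e^{f(X_i;\theta)},\qquad\theta\in\Theta.$$
Put $H(x)=\max_\theta e^{f(x;\theta)}$.

**Assumption 3 (separation).** For probability measures $\mu$ and $\nu$, $d_{\mathcal M}(\mu,\nu)=0$ implies $\mu=\nu$.

**Assumption 4 (integrability).** $\mathbb P(H|g|)<\infty$ for each $g\in\mathcal M\cup\{1,m_0\}$.

**Theorem 4.3.** *Let Assumptions 1 and 3 hold.*

*(a) If $\operatorname{logit}\pi=c_0+f(\cdot\,;\theta_0)$ for some $c_0\in\mathbb R$ and $\theta_0\in\Theta$, and Assumption 4 holds, then the P-CBIPM estimator is consistent for the ATT.*

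*(b) The N-CBIPM estimator is consistent for the ATT, even without Assumption 2.*

**Comparison with the original statement.** Part (a) is Theorem 4.1 of Kong et al., with identifiability removed and Assumption 4 added. Assumption 4 holds whenever $f$ is bounded, as in linear logistic regression on a compact set. It is also implicit in their proof, which needs the bracketing law of large numbers for the classes $\{e^{f(\cdot;\theta)}\}$ and $\{e^{f(\cdot;\theta)}m\}$. Finite bracketing gives these classes integrable envelopes, and their $m_0$ is bounded. Appendix C.2 shows that the statement is false without an added condition.

## 5. Estimation of the ATE

For $\operatorname{ATE}=\mathbb E(Y(1)-Y(0))$, each group is balanced against the empirical distribution $\mathbb P_n$ of all the covariates. Here we only require $B\ge1/\eta$. Let $\widehat w_t$ minimize $d_{\mathcal M}(\sum_iw_i\delta_{X_i},\mathbb P_n)$ over probability vectors supported on group $t$ with entries at most $B/n_t$.

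**Theorem 5.1 (Kong et al., 2023, Appendix B).** *If Assumptions 1 and 2 hold with $m_0,m_1\in\mathcal M_0$, then $\sum_i(\widehat w_{1,i}-\widehat w_{0,i})Y_i\to\operatorname{ATE}$ in probability.*

The hidden experiment now consists of the units with $U\le\eta$ or $U>1-\eta$. The proof is in Appendix B.

## 6. Discussions

Our proof of Theorem 4.2 shares with the original the use of a feasible competitor, bracketing and a variance bound. The table lists the steps that change.

| Step | Kong et al. (2023) | This paper |
|---|---|---|
| Competitor | Normalized propensity odds | Equal weights on a subset |
| Its limiting distribution | Two change-of-measure identities and a ratio limit | Bayes' rule |
| Uniform convergence | One ordinary and one self-normalized weighted law | One bracketing bound for two samples from the same law |
| Estimation error | Three terms, involving $m_0$, $m_1$ and the sample ATT | One difference of estimators, involving only controls |

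The cost is the auxiliary variable $U$, together with a competitor that is feasible only for large $n$. In exchange, each hypothesis has one visible role. Overlap supplies the experiment, bracketing makes it balanced, domination controls the first term of (2), and the cap controls the second.

## A. Proofs for the main result

**Proof for Proposition 3.1.** We have $D_n=\sum_i(v_i-w_i)Y_i(0)$. Given $\mathcal F_n$, the $Y_i(0)$ are independent, with means $m_0(X_i)$ and variances at most $\sigma^2$. The squared conditional mean of $D_n$ is therefore the first term of $R_n$. Its conditional variance is at most the second term, because
$$\sum_i(v_i-w_i)^2\le\sum_iv_i^2+\sum_iw_i^2\le\max_iv_i+\max_iw_i.$$
This proves (2). Chebyshev's inequality gives $\Pr(|D_n|>\epsilon)\le\mathbb E\min(1,R_n/\epsilon^2)$, and bounded convergence gives the last claim. $\square$

**Lemma A.1.** *Let Assumption 1 hold, and let $Q\le\mathbb P/\eta$ be a probability measure. Suppose that random probability measures $\mu_n,\nu_n$ of finite support satisfy $\mu_ng\to Qg$ and $\nu_ng\to Qg$ almost surely for each $\mathbb P$-integrable $g$. Then $d_{\mathcal M}(\mu_n,\nu_n)\to0$ almost surely.*

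*Proof.* Fix $\epsilon$ and its brackets. If $l_j\le m\le u_j$, then
$$\mu_nl_j-\nu_nu_j\le\mu_nm-\nu_nm\le\mu_nu_j-\nu_nl_j .$$
The outer terms tend to $\mp Q(u_j-l_j)$. There are finitely many $j$, so $\limsup_n d_{\mathcal M}(\mu_n,\nu_n)\le\epsilon/\eta$ almost surely. Let $\epsilon\to0$ along a sequence. $\square$

**Proof for Proposition 4.1.** Selected units are controls, and the strong law gives
$$\frac N{n_0}\to\frac{\eta p}{1-p}>\eta^2\ge\frac1B .$$
Thus $1/N\le B/n_0$ for large $n$, which is (a).

Given $(X,Y(0))$, the events $S=1$ and $T=1$ have the proportional probabilities $\eta\pi(X)$ and $\pi(X)$. By Bayes' rule, $(X,Y(0))$ has the same law given either event. By the strong law, the selected mean outcome tends to $\mathbb E(Y(0)\mid T=1)$ and the treated mean outcome tends to $\mathbb E(Y(1)\mid T=1)$. This is (b).

Likewise, $\mathbb P^v_{0,n}g$ and $\mathbb P_{1,n}g$ both tend to $Qg$ for each integrable $g$, where $Q$ is the law of $X$ given $T=1$. Since $dQ/d\mathbb P=\pi/p\le1/\eta$, Lemma A.1 gives (c). $\square$

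**Proof for Theorem 4.2.** Almost surely, $v$ is feasible for large $n$. Since $\widehat w$ is a minimizer, both $\mathbb P^{\widehat w}_{0,n}$ and $\mathbb P^v_{0,n}$ then lie within $\Delta_n$ of $\mathbb P_{1,n}$. Hence
$$d_{\mathcal M}(\mathbb P^{\widehat w}_{0,n},\mathbb P^v_{0,n})\le2\Delta_n.\tag{A.1}$$
For the pair $\widehat w,v$, Assumption 2 and the cap give
$$R_n\le\xi(2\Delta_n)^2+2\sigma^2B/n_0\to0 .$$
By Proposition 3.1, $\widehat{\operatorname{ATT}}^{\widehat w}-\widehat{\operatorname{ATT}}^{v}\to0$ in probability. Proposition 4.1(b) completes the proof. $\square$

## B. The CBIPM for the ATE

**Proof for Theorem 5.1.** Fix $t$. Select the units with $U_i\le\eta$ if $t=1$, and those with $U_i>1-\eta$ if $t=0$. All selected units belong to group $t$. Let $N$ be their number, and let $v$ weight them equally. Almost surely,
$$N/n_t\to\eta/\Pr(T=t)>\eta\ge1/B,$$
so $v$ is eventually feasible.

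Selection is independent of $(X,Y(t))$. The strong law gives $\sum_iv_iY_i\to\mathbb EY(t)$, and Lemma A.1 with $Q=\mathbb P$ gives $\Delta_n:=d_{\mathcal M}(\sum_iv_i\delta_{X_i},\mathbb P_n)\to0$.

As in (A.1), the measures weighted by $\widehat w_t$ and $v$ are eventually within $2\Delta_n$ of each other. Apply Proposition 3.1 to $\sum_i(v_i-\widehat w_{t,i})Y_i$, with group $t$, $Y(t)$ and $m_t$ in place of the controls, $Y(0)$ and $m_0$. Its bound is eventually at most $\xi(2\Delta_n)^2+2\sigma^2B/n_t$, which tends to zero. Thus $\sum_i\widehat w_{t,i}Y_i\to\mathbb EY(t)$ in probability for both $t$. $\square$

## C. Additional proofs

Nothing in this appendix is used for Theorem 4.2.

### C.1. Proof for Theorem 4.3

*The competitor.* In case (b), take $v$ from (3). In case (a), take $v=w(\theta_0)$, which is proportional to $A_i=(1-T_i)\pi(X_i)/(1-\pi(X_i))$. Since $\mathbb E(A\mid X,Y(0))=\pi(X)$, the strong law gives
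$$\sum_iv_i\,g(X_i,Y_i(0))\to\mathbb E\big(g(X,Y(0))\mid T=1\big)$$
for each integrable $g$. With Lemma A.1, this shows that Proposition 4.1(b) and (c) also hold for this $v$. In both cases (A.1) holds for large $n$, and it remains to show that $R_n\to0$ almost surely.

*The second term of $R_n$.* In case (a), put $L(x)=\min_\theta e^{f(x;\theta)}>0$. In case (b), put $H\equiv B$ and $L\equiv1$, so that Assumption 4 is automatic. For large $n$,
$$0\le\widehat w_i,v_i\le H(X_i)/Z_n,\qquad Z_n=\sum_{j\le n}(1-T_j)L(X_j).$$
By the strong law, $Z_n/n\to z\in(0,\infty)$ and $\max_{i\le n}H(X_i)/n\to0$. The largest weights therefore tend to zero.

*The first term of $R_n$.* Let $V$ be the linear span of $\mathcal M\cup\{1\}$, and let $d\rho=H\,d\mathbb P$. For $g\in V$, (A.1) gives $\sum_i(\widehat w_i-v_i)g(X_i)\to0$. The bound on the weights and the strong law then give
$$\limsup_n\Big|\sum_i(\widehat w_i-v_i)m_0(X_i)\Big|\le\frac{\rho|m_0-g|}{z}\quad\text{almost surely.}$$
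It suffices to show that $V$ is dense in $L_1(\rho)$, since we can then let $g\to m_0$ along a sequence.

Suppose that $V$ is not dense. The Hahn–Banach theorem gives a nonzero $h\in L_\infty(\rho)$ with $\rho(hg)=0$ for all $g\in V$. Taking $g=1$ shows that $h^+d\rho$ and $h^-d\rho$ have the same positive mass. After normalization, they are distinct probability measures at IPM distance zero. This contradicts Assumption 3. $\square$

### C.2. Assumption 4 cannot be omitted

Let $\mathcal X=\Theta=\{0\}\cup\{1/k:k\ge1\}$, with $\mathbb P\{0\}=1/2$ and $\mathbb P\{1/k\}=2^{-k-1}$. Take $\pi\equiv1/2$ and $Y(0)=Y(1)=\mathbb I\{X=0\}$, so that $\operatorname{ATT}=0$. Define
$$f(x;0)=0,\qquad f(x;1/k)=k\log(16)\,\mathbb I\{x=1/k\},$$
$$\mathcal M=\{g_k:k\ge1\},\qquad g_k(x)=4^{-k}\big(\mathbb I\{x=1/k\}-2^{-k}\mathbb I\{x=0\}\big).$$

*The original hypotheses hold.* The model is identifiable, continuous in $\theta$ for each $x$, zero at $x=0$, and correct at $\theta_0=0$. Assumption 1 holds because $\|g_k\|_\infty\to0$. If a difference $\lambda$ of probability measures annihilates $\mathcal M$, then $\lambda\{1/k\}=2^{-k}\lambda\{0\}$. Its total mass is zero, so $\lambda=0$, and Assumption 3 holds.

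*Equal weights can fail to be optimal.* Let $E_n$ be the event that
$$\sup_k|\mathbb P_{1,n}g_k|\le n^{-1/2}\qquad\text{and}\qquad|\mathbb P_{0,n}g_1|\ge4n^{-1/2}.$$
Given the treatments, these two conditions are independent. Since $\mathbb Pg_k=0$, Chebyshev's inequality bounds the probability that the first fails by $(n/n_1)\sum_k16^{-k}\to2/15$. The probability of the second has a positive limit by the central limit theorem. Hence $\liminf_n\Pr(E_n)>0$. On $E_n$, equal weights have objective value at least $3n^{-1/2}$.

Let $C_j\sim\operatorname{Bin}(n,2^{-j-2})$ count the controls at $1/j$, and put $k=\lceil\frac12\log_2n\rceil$. Then $C_k\ge1$ with probability tending to one. In that case $w(1/k)$ puts mass at most $n16^{-k}\le1/n$ away from the point $1/k$. On $E_n$, its objective value is at most
$$4^{-k}+n^{-1}+n^{-1/2}<3n^{-1/2}\qquad(n>1).$$
Every minimizer is then of the form $w(1/j)$ with $C_j\ge1$.

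*These minimizers give the wrong answer.* With probability tending to one, $16^jC_j\ge n$ for all $j$ with $C_j\ge1$. This is immediate when $16^j\ge n$. For the remaining $j$, failure requires $C_j$ to be below half its mean. By Chebyshev's inequality, the total probability of failure is at most
$$\sum_{j:\,16^j<n}2^{j+4}/n\le32n^{-3/4}.$$

The normalizing sum of any such minimizer is therefore at least $n$. Its weighted control mean is at most $n^{-1}\#\{i:T_i=0,\ X_i=0\}$, which tends to $1/4$. The treated mean tends to $1/2$. Hence
$$\liminf_n\Pr\big(\widehat{\operatorname{ATT}}^{\widehat w}\ge1/5\big)>0,$$
and the P-CBIPM estimator is inconsistent. $\square$
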